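# Global Multiclass Classification from Local Experts with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many classifiers, each trained on $R$ of $K$ classes, are needed to label samples from all $K$ classes? Ahn, Özgür and Pilanci showed that the answer is roughly $(K/R)^2$ when predictions on unfamiliar classes are adversarial, and roughly $K/R$ when they are uniformly random. We settle the problem for general Dawid–Skene noise, in which the classifiers are conditionally independent but treat unfamiliar classes arbitrarily. For any fixed error probability and every such pool of classifiers, $O(K\log K/(R\log R))$ well-chosen classifiers suffice. This matches the lower bound for uniform noise for all $K$ and $R$, so uniform noise is the hardest independent noise up to a constant factor. We also determine what the designer needs to know. If the noise is unknown, the optimal exponent of $K/R$ is $2$ without data, $3/2$ with unlimited unlabeled data, and $1$ with a single labeled example per class.

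## I. Introduction

A large label set is rarely mastered by one annotator or one model. An alternative is to assemble a team of specialists, each of whom knows $R$ of the $K$ classes. Every sample is shown to the whole team, and its label is inferred from their answers. The difficulty is that a specialist answers even when the sample comes from a class it has never seen.

Ahn, Özgür and Pilanci [1] formalized this problem and studied two models for such answers. If the answers are adversarial, every pair of classes must share a specialist, which takes about $(K/R)^2$ specialists. If they are independent and uniformly random, the number needed lies between $\Omega(K\log K/(R\log R))$ and $O((K/R)\log K)$.

Their savings rely on uniformity: a wrong class is ruled out because its specialists seldom vote for it. Real classifiers err systematically. A digit classifier that has never seen a 9 may call almost every 9 a 4. The authors of [1] raised the possibility that uniform noise is nevertheless the worst independent noise, and they left other noise models open. This leads to our question:

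*How many local classifiers are needed when their errors are independent but otherwise arbitrary, and what must the designer know in order to choose them?*

### A. Contributions

Let $q=K/R$, and fix the error probability.

- Our main result, Theorem 3, is that every pool contains $O(q\log K/\log R)$ classifiers that solve the global problem. This order is optimal for all $2\le R\le K$. To our knowledge, no bound below order $q^2$ was known for general confusion matrices.
- We give a deterministic greedy algorithm that uses $O(q\log K)$ classifiers. It also handles classifiers that make mistakes on their own classes. For one-vs.-one classification it keeps $O(K\log K)$ of the $\binom K2$ binary classifiers.
- We show that one labeled example per class can replace knowledge of the noise, at the cost of a factor polylogarithmic in $q$.
- We show that unlabeled data give the intermediate exponent $3/2$, however many samples are available.
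- We show that order $q^2$ classifiers are necessary if the designer has no data, or if independence is dropped.

| What the designer has | Lower bound | Upper bound |
|---|---|---|
| Nothing | $\Omega(q^2)$ | $O(q^2)$ |
| Unlabeled samples | $\Omega(q^{3/2}/\sqrt{\log 2q})$ | $O(q^{3/2})$ |
| One labeled sample per class | $\Omega(q\log K/\log R)$ | $O(q\log^3 2q)$ |
| The confusion matrices | $\Omega(q\log K/\log R)$ | $O(q\log K/\log R)$ |

## II. Problem Formulation

Throughout, $2\le R\le K$, $q=K/R$, $s=\lfloor R/2\rfloor\ge R/3$ and $0<\epsilon\le 1/4$. Logarithms are natural, and implied constants are absolute.

**Definition 1 (Pool).** A classifier $f$ has a label set $\mathcal Y_f\subseteq[K]$ of size $R$ and a confusion matrix $W_f$. On a sample of class $k$ it outputs $y\in\mathcal Y_f$ with probability $W_f(y|k)$. We require $W_f(k|k)=1$ for $k\in\mathcal Y_f$, and $W_f(\cdot|k)$ is arbitrary for $k\notin\mathcal Y_f$. A *pool* contains an unlimited supply of classifiers for each label set, possibly with different matrices. Given the classes of the samples, outputs are independent across classifiers and samples.

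To *hire a classifier for* a set $S$ with $|S|\le R$ is to take an unused classifier whose label set contains $S$.

**Definition 2 (Scheme).** A scheme consists of $m$ hired classifiers and a decoder $g$. A test sample has a uniformly random class $Z\in[K]$ and produces the vector $Y$ of the $m$ outputs. The error probability is $P_e=\mathbb P(g(Y)\ne Z)$.

As in [1], the team is fixed before the test sample arrives.

### A. Four Settings

A designer, possibly randomized, must achieve $P_e\le\epsilon$ for every pool. The probability includes its coins and its data. We write $m^*$ for the smallest budget of classifiers that permits this, with a subscript for the setting.

1. *Blind.* The designer knows only the label sets.
2. *Known noise.* The designer knows all confusion matrices.
3. *Labeled.* The designer has one labeled sample of each class. It hires sequentially and sees each hired classifier's outputs on these samples.
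4. *Unlabeled.* The designer proceeds in the same way with as many samples as it likes. Their classes are independent, uniform and hidden.

Samples are observed only through the outputs of hired classifiers.

### B. Model Justification

Definition 1 is the standard crowdsourcing model of Dawid and Skene [2], applied to local experts. It includes the uniform noise of [1], and it includes deterministic errors designed to make one class imitate another.

Unlike [1], we allow independent classifiers with the same label set. This is mostly a convenience. Appendix D shows that the main theorem also holds with just one classifier per label set.

### C. Affinities

For a classifier $f$, put $\varphi_y(k)=\sqrt{W_f(y|k)}$. The Bhattacharyya affinity of classes $a$ and $k$ is $\beta_f(a,k)=\sum_y\varphi_y(a)\varphi_y(k)$. It satisfies

$$1-\beta_f(a,k)=\tfrac12\sum_y\big(\varphi_y(a)-\varphi_y(k)\big)^2,\qquad \beta_f(a,k)=\varphi_a(k)\ \text{ if } a\in\mathcal Y_f. \tag{1}$$

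For a set of classifiers, let $B(a,k)=\prod_f\beta_f(a,k)$. By independence and the union bound, maximum likelihood (ML) decoding satisfies

$$\mathbb P(g(Y)\neq a\mid Z=a)\le\sum_{k\ne a}B(a,k). \tag{2}$$

## III. Paper Organization

Sections IV to VII answer the following questions in turn.

1. What can be done with no information about the noise, or without independence?
2. How many classifiers are needed when the noise is known?
3. Is one labeled example per class enough to choose them?
4. How much do unlabeled data help?

Section VIII discusses what remains open, and Section IX reviews related work. The longer proofs are in the Appendix.

## IV. Blind Setting

**Theorem 1.** *We have $q^2/4\le m^*_{\rm blind}\le 8q^2$. If outputs may be dependent given the class, then $q^2/2$ classifiers can be necessary even when their joint law is known.*

*Proof.* The upper bound is a classical covering design (see [3]). Split $[K]$ into at most $4q$ groups of size at most $s$, and hire a classifier for each pair of groups. Every pair of classes then lies in a common label set, so the right side of (2) is zero.

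For the lower bound, match the classes at random into $\lfloor K/2\rfloor$ pairs. On class $k$, classifier $f$ outputs $k$ if it can, otherwise the partner of $k$ if it can, and otherwise $\min\mathcal Y_f$. Two partners produce the same output vector unless a hired label set contains both. This happens with probability at most $m\binom R2/\binom K2\le m/q^2$. Hence $P_e\ge\frac13(1-m/q^2)$ for some matching.

For dependent outputs, draw a uniformly random partner $k'\ne k$ afresh for each sample and use the same rule. The cases $(k,k')$ and $(k',k)$ look identical unless the pair is covered. Hence $P_e\ge\frac12(1-m/q^2)$. ∎

## V. Known-Noise Setting

### A. A Greedy Algorithm via Effective Resistances

A classifier hired to separate $a$ from $b$ cannot avoid separating other pairs. The function $\varphi_a$ falls from $1$ to $0$ along every path from $a$ to $b$, and by (1) each fall helps to distinguish the two ends of an edge. Effective resistance measures the total benefit.

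This argument tolerates imperfect experts. In this subsection only, we replace $W_f(k|k)=1$ by the *margin* condition

$$\varphi_a(a)-\varphi_a(b)\ge\gamma\qquad\text{for all distinct }a,b\in\mathcal Y_f .$$

Definition 1 has $\gamma=1$. A classifier with accuracy at least $\frac12+\theta$ on each of its own classes has $\gamma\ge\sqrt2\,\theta$.

**Lemma 1.** *Let $w_{ak}\ge0$ be weights on unordered pairs of classes, with sum $\Phi>0$. One can compute from $w$ a set $S$ of size at most $R$ such that every classifier $f$ for $S$ satisfies*

$$\sum_{a<k}w_{ak}\,\beta_f(a,k)\le\Big(1-\frac{\gamma^2}{12q}\Big)\Phi .$$

*Proof.* View the pairs of positive weight as edges with conductances $w_{ak}$, and let $r_{ab}$ denote effective resistance. We use two standard facts. Foster's theorem [4] says that $\sum w_{ab}r_{ab}$ equals $K$ minus the number of connected components. The Dirichlet principle says that, for every function $\varphi$ and every edge $ab$,

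$$\sum_{u<v}w_{uv}(\varphi(u)-\varphi(v))^2\ge\frac{(\varphi(a)-\varphi(b))^2}{r_{ab}}.$$

Call an edge *short* if $r_{ab}\le 2K/\Phi$. By Foster's theorem, the short edges have total weight at least $\Phi/2$. Take a spanning forest of the short edges.

If the forest has fewer than $s$ edges, let $S$ be the set of its endpoints. Every short edge lies in $S$, so it has $1-\beta_f\ge\gamma^2$ by (1). The sum falls by at least $\gamma^2\Phi/2$.

Otherwise let $S$ consist of the endpoints of $s$ forest edges. After rooting the forest, these edges have distinct child endpoints $a$. The Dirichlet principle gives each corresponding $\varphi_a$ energy at least $\gamma^2\Phi/(2K)$. By (1), the sum falls by at least $s\gamma^2\Phi/(4K)\ge\gamma^2\Phi/(12q)$. ∎

**Theorem 2.** *For every pool with margin $\gamma$, a deterministic algorithm hires at most*

$$\big\lceil 12\,q\,\gamma^{-2}\log(K^2/\epsilon)\big\rceil$$

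*classifiers, for which ML decoding errs with probability at most $\epsilon$ on every class. Each hire takes a number of arithmetic operations polynomial in $K$.*

*Proof.* Apply Lemma 1 repeatedly with $w=B$, the affinity matrix of the classifiers hired so far. The sum $\sum_{a<k}B(a,k)$ starts below $K^2$ and ends at most $\epsilon$. Now use (2). ∎

The algorithm reads the confusion matrix of a classifier only after hiring it.

### B. The Optimal Bound

We return to Definition 1.

**Theorem 3 (Main theorem).** *There are absolute constants $c,C>0$ such that, for all $2\le R\le K$ and $0<\epsilon\le1/4$,*

$$c\,\frac{K\log K}{R\log R}\ \le\ m^*_{\rm known}\ \le\ C\,\frac{K\log K}{R\log R}\,\log\frac1\epsilon .$$

*The lower bound holds already for uniform noise.*

The lower bound is due to [1]. For the upper bound, $O(q)$ classifiers must reduce the confusion by a power of $R$, whereas Lemma 1 gains only a constant factor.

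The extra gain comes from a dichotomy. If some classifier separates a large weight of pairs, we hire it. Once no such classifier remains, the functions $\varphi_y$ of every available classifier have low total energy. We then put classes with similar confusion patterns into the same label set. Their rivals cannot imitate all of them, because $\sum_y\varphi_y^2=1$.

The next lemma does this at all scales simultaneously. Put $t_j=2^{2^j}$, so that $t_{j+1}=t_j^2$. A *subpool* is a finite part of the pool with at least $4q$ classifiers for every set of size at most $R$.

**Lemma 2.** *Let $J\ge1$ satisfy $t_J^4\le R$. For $1\le j\le J$, let $M_j$ be a nonnegative $K\times K$ matrix with row sums at most $1$ and entries at most $t_j^{-9}$. Every subpool contains a set of at most $4q$ classifiers whose affinity matrix satisfies*

$$\sum_{a,k}M_j(a,k)B(a,k)\le\frac{17K}{t_j}\qquad\text{for all }j\le J .$$

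We prove Lemma 2 in Appendix A. In Appendix B, the minimax theorem turns it into a random team whose mean affinities have bounded $\ell_p$ norm on average, where $p=O(\log K/\log R)$. Combining $p$ such teams with Lemma 1 gives Theorem 3.

## VI. Labeled Setting

One example per class is too little to estimate a confusion matrix. It is still enough to choose a nearly optimal team.

**Theorem 4.** *We have $m^*_{\rm lab}=O\big(q\log^2(2q)\log(q/\epsilon)\big)$. The error bound holds for each class separately.*

*Proof.* Let $X_a$ be the labeled sample of class $a$. Put

$$L=\lceil\log_2(6q)\rceil,\qquad \eta=\frac1{4L},\qquad T=\lceil 8\eta^{-2}\log(26q/\epsilon)\rceil .$$

A *panel* for $S$ consists of $T$ new classifiers for $S$. It maps each sample to the normalized histogram of their votes. Let $\operatorname{dist}(x,x')$ be the largest Euclidean distance between the histograms of $x$ and $x'$ over the panels hired so far, or zero if there are none.

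Call a pair $\{a,b\}$ *unresolved* if $\operatorname{dist}(X_a,X_b)\le2\eta$. A panel for $S$ puts any two classes of $S$ at distance $\sqrt2$, so it resolves them.

*The design.* While there are $s$ disjoint unresolved pairs, select $s$ such pairs and hire a panel for their union. When this stops, the endpoints of a maximal matching form a set of fewer than $2s$ classes that meets every unresolved pair. Split this set into two groups of size at most $s$, and split $[K]$ into at most $4q$ such groups. At most $8q$ further panels then resolve all pairs. The decoder outputs the class of the nearest labeled sample.

*The number of steps.* Let $S_i$ be the union selected at step $i$, and let $G_i$ be the graph of pairs selected at later steps. The ends of an edge of $G_i$ have histograms within $2\eta$ on panel $i$. Therefore distinct classes of $S_i$ are at distance at least $\sqrt2/(2\eta)>2L$ in $G_i$.

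Consider a cycle of selected pairs, and let $i$ be the earliest step that contributes to it. The pairs of step $i$ are disjoint, so the cycle contains a path in $G_i$ between distinct classes of $S_i$. Thus every cycle has length greater than $2L$.

The 3-core of a graph is its largest subgraph of minimum degree at least $3$. By the bound on cycles, a ball of radius $L$ around a vertex of the 3-core of $G_i$ has at least $2^L$ vertices. The balls around the classes of $S_i$ are disjoint. Hence at most $K/2^L\le s/2$ of these classes lie in the 3-core.

Call a pair of step $i$ *outer* if one of its ends is outside the 3-core of $G_i$. Each step has at least $s/2$ outer pairs. Suppose the outer pairs contained a subgraph of minimum degree at least $4$. Deleting its edges from its earliest step $i$ would leave a subgraph of $G_i$ of minimum degree at least $3$ on the same vertices. The deleted edges would then not be outer, a contradiction.

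So there are at most $3K$ outer pairs and at most $6K/s\le18q$ steps. In total we hire at most $26q$ panels.

*The error.* Let $x$ be a test sample of class $k$. Given everything observed before a panel is hired, its histograms on $x$ and $X_k$ are independent and have the same mean. Their expected distance is at most $\sqrt{2/T}\le\eta/2$.

Changing one of the $2T$ votes changes this distance by at most $\sqrt2/T$. By the bounded differences inequality [5], the distance exceeds $\eta$ with probability at most $e^{-T\eta^2/8}\le\epsilon/(26q)$. With probability at least $1-\epsilon$ we therefore have $\operatorname{dist}(x,X_k)\le\eta$. Since all pairs are resolved, it follows that $\operatorname{dist}(x,X_a)>\eta$ for every $a\ne k$. ∎

## VII. Unlabeled Setting

When a dataset is built from scratch, no true labels are available. The designer may be able to see which samples belong together, but it must still find the name of each group.

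### A. Lower Bound

**Theorem 5.** *We have $m^*_{\rm unl}=\Omega\big(q^{3/2}/\sqrt{\log 2q}\big)$ and $m^*_{\rm unl}=\Omega(K^{3/2}/R^2)$.*

In the proof, given in Appendix C, each group has roughly $\sqrt q$ plausible names. The lists of names overlap so little that a single classifier can test only a few of them.

### B. Upper Bound

**Theorem 6.** *We have $m^*_{\rm unl}=O\big(q^{3/2}\log(1/\epsilon)\big)$, using $N=\lceil K\log(2/\epsilon)\rceil$ unlabeled samples.*

*Proof.* We first label the $N$ samples exactly. A class *survives* for a sample if every hired classifier that knows the class votes for it. The true class always survives.

Split $[K]$ into $u=\lceil\sqrt q\rceil$ nearly equal groups. Cover all pairs inside each group as in Theorem 1, using $O(q)$ classifiers per group. Each sample now has at most $u$ survivors.

Next, choose $s$ samples with more than one survivor, or all such samples if fewer remain. Take two survivors of each, and hire one classifier for the union. Each chosen sample loses a survivor. After at most $Nu/s+u$ repetitions, every sample is labeled.

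Finally, apply the procedure of Theorem 4, with error $\epsilon/2$, to the classes that appeared. Its proof is unchanged on a subset of the classes. The test class failed to appear with probability $(1-1/K)^N\le\epsilon/2$. Each of the three stages hires $O(q^{3/2}\log(1/\epsilon))$ classifiers. ∎

For fixed $R$ and $\epsilon$, Theorems 5 and 6 give $m^*_{\rm unl}=\Theta(K^{3/2})$.

## VIII. Discussion and Future Work

The savings found in [1] do not require errors to be uniform, or even random. They hold whenever errors are conditionally independent and the team is adapted to them. Theorem 1 shows that neither condition can simply be dropped. Theorems 4 and 5 show that, for choosing a small team, $K$ labeled samples are worth more than any number of unlabeled ones.

Several gaps remain. The labeled and unlabeled bounds are tight only up to powers of $\log q$. We have not optimized the dependence on $\epsilon$. Theorem 3 is an existence result, and our efficient algorithm loses a factor of $\log R$. Only Theorem 2 allows mistakes on familiar classes. The constants are large, and we have not tested the designs experimentally.

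It would also be useful to know how the required number grows from $q$ to $q^2$ as dependence between the classifiers increases.

## IX. Related Work

### A. Local Experts and Crowdsourcing

The closest work is [1], from which we take the problem, the covering condition and the Fano bound. The case $R=2$ is one-vs.-one classification [6]. Work on the Dawid–Skene model mostly concerns estimation and aggregation for a given or random set of workers [2], [7], [8]. Our concern is how few specialists can be selected.

### B. Multiple Hypothesis Testing

Choosing a fixed team is a form of open-loop controlled sensing, whose error exponents are studied in [9]. Dependence on the number of hypotheses has been studied under communication constraints [10] and local privacy [11], [12].

Gopi et al. [11] obtain a nearly linear non-interactive bound for simple testing by constructing suitable queries. Kamath et al. [12] show that $\tilde O(K^{3/2})$ pairwise Scheffé tests suffice for the harder agnostic problem. In those problems all tests are applied to one common family of distributions. Here each test has its own arbitrary behavior outside its label set.

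### C. Sparsification

Bondy's theorem [13] says that $K$ distinct binary vectors remain distinct on some $K-1$ coordinates. It handles deterministic noise for $R=2$, and Theorem 2 can be read as a noisy analogue.

Our use of effective resistances is inspired by spectral sparsification [14] and resistance-based clustering [15]. The cycle argument in Theorem 4 follows the analysis of the greedy spanner [16]. The first stage of Theorem 6 is the grouping step of parallel maximum finding [17].

## References

[1] S. Ahn, A. Özgür and M. Pilanci, "Global multiclass classification and dataset construction via heterogeneous local experts," arXiv:2005.10848, 2020.

[2] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, 1979.

[3] D. M. Gordon, G. Kuperberg and O. Patashnik, "New constructions for covering designs," *J. Combin. Designs*, 1995.

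[4] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume*, 1949.

[5] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[6] T. Hastie and R. Tibshirani, "Classification by pairwise coupling," *Ann. Statist.*, 1998.

[7] D. R. Karger, S. Oh and D. Shah, "Efficient crowdsourcing for multi-class labeling," *SIGMETRICS*, 2013.

[8] S. Ibrahim, X. Fu, N. Kargas and K. Huang, "Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms," arXiv:1909.12325, 2019.

[9] S. Nitinawarat, G. Atia and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," arXiv:1205.0858, 2012.

[10] A. Pensia, V. Jog and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765, 2022.

[11] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang, "Locally private hypothesis selection," *COLT*, 2020.

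[12] G. Kamath, A. F. Pour, M. Regehr and D. P. Woodruff, "Query-efficient locally private hypothesis selection via the Scheffé graph," arXiv:2509.16180, 2025.

[13] J. A. Bondy, "Induced subsets," *J. Combin. Theory B*, 1972.

[14] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[15] V. L. Alev, N. Anari, L. C. Lau and S. Oveis Gharan, "Graph clustering using effective resistance," *ITCS*, 2018.

[16] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[17] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, 1975.

[18] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, 1981.

[19] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, 1941.

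## Appendix

### A. Proof of Lemma 2

#### 1) Hiring the classifiers of high energy

While the subpool has an unused classifier $f$ with

$$\sum_j t_j^{-1}\sum_{a,k}M_j(a,k)\big(1-\beta_f(a,k)\big)>R,$$

hire it and multiply every $M_j$ entrywise by $\beta_f$. The quantity $\sum_jt_j^{-1}\sum_{a,k}M_j(a,k)$ starts below $K$ and falls by more than $R$ each time. So at most $q$ classifiers are hired.

From now on $M_j$ denotes the updated matrix, which still satisfies the hypotheses. Define a positive definite quadratic form on $\mathbb R^K$ by

$$\mathcal E(\varphi)=\frac{\|\varphi\|_2^2}{q}+\sum_jt_j^{-1}\sum_{a,k}M_j(a,k)\big(\varphi(a)-\varphi(k)\big)^2 .$$

Since $\sum_y\|\varphi_y\|_2^2=K$, identity (1) shows that every unused classifier in the subpool satisfies

$$\sum_y\mathcal E(\varphi_y)\le3R. \tag{3}$$

#### 2) A pseudometric for each scale

Fix $j$ and write $t=t_j$. Let $A_j$ be the set of rows of $M_j$ with sum at least $1/t$. Normalize these rows to obtain a row-stochastic matrix $U$ on $A_j\times[K]$. Its entries are at most $t^{-8}$.

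Put $\delta_k=\sum_aU(a,k)$. On the columns with $\delta_k>0$, define

$$N(a,k)=U(a,k)/\sqrt{\delta_k},\qquad \tilde\varphi(k)=\sqrt{\delta_k}\,\varphi(k),\qquad P_j=NN^{\mathsf T}.$$

Then $U\varphi=N\tilde\varphi$. The matrix $P_j$ is symmetric, stochastic and positive semidefinite, and

$$\operatorname{tr}P_j=\sum_k\delta_k^{-1}\sum_aU(a,k)^2\le Kt^{-8}. \tag{4}$$

The bias–variance identity gives

$$\sum_{a\in A_j}\big(\varphi(a)-U\varphi(a)\big)^2+\big(\|\tilde\varphi\|_2^2-\|N\tilde\varphi\|_2^2\big)=\sum_{a,k}U(a,k)\big(\varphi(a)-\varphi(k)\big)^2\le t^2\mathcal E(\varphi). \tag{5}$$

Both terms on the left are nonnegative.

Let $F$ be the space of all $\varphi$ for which $\tilde\varphi$ is orthogonal to every right singular vector of $N$ with squared singular value above $1/2$. By (4), $F$ has codimension $n\le2Kt^{-8}$. For $\varphi\in F$, inequality (5) gives $\|\tilde\varphi\|_2^2\le2t^2\mathcal E(\varphi)$. By Cauchy–Schwarz,

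$$(U\varphi(a))^2\le2t^2P_j(a,a)\,\mathcal E(\varphi)\qquad(\varphi\in F). \tag{6}$$

Let $g_1,\dots,g_n$ be an $\mathcal E$-orthonormal basis of the $\mathcal E$-orthogonal complement of $F$. Define

$$\rho_j(a,b)^2=\sum_l\big(g_l(a)-g_l(b)\big)^2\qquad(a,b\in[K]),$$

$$e_a=2t^2P_j(a,a)+\sum_l\big(Ug_l(a)-g_l(a)\big)^2\qquad(a\in A_j).$$

By (4) and (5),

$$\sum_{a\in A_j}e_a\le2Kt^{-6}+nt^2\le4Kt^{-6}. \tag{7}$$

Write an arbitrary $\varphi$ as $\varphi^\circ+\sum_lc_lg_l$ with $\varphi^\circ\in F$. Then $\mathcal E(\varphi)=\mathcal E(\varphi^\circ)+\sum_lc_l^2$. By (6) and Cauchy–Schwarz,

$$\Big|U\varphi(a)-\sum_lc_lg_l(a)\Big|\le\sqrt{e_a\,\mathcal E(\varphi)}.$$

Hence, for all $a,b\in A_j$,

$$|U\varphi(a)-U\varphi(b)|\le\big(\sqrt{e_a}+\sqrt{e_b}+\rho_j(a,b)\big)\sqrt{\mathcal E(\varphi)}. \tag{8}$$

We also need to compare scales. For a function $g$, let $\operatorname{Var}_k g$ be its variance under the distribution $U(\cdot,k)/\delta_k$. Then

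$$\sum_{a,b}P_j(a,b)\big(g(a)-g(b)\big)^2=2\sum_k\delta_k\operatorname{Var}_kg\le2\sum_{a,k}U(a,k)\big(g(a)-g(k)\big)^2\le2t_j^2\,\mathcal E(g).$$

Summing over the at most $2Kt_i^{-8}$ basis functions of scale $i$ gives

$$\sum_{a,b}P_j(a,b)\,\rho_i(a,b)^2\le4Kt_i^{-6}\qquad(j\le i\le J). \tag{9}$$

#### 3) Nested partitions

Call $a,b\in A_j$ *$j$-close* if $\rho_i(a,b)\le t_i^{-2}$ for all $j\le i\le J$. By (9) and Markov's inequality, the pairs that are not $j$-close have total $P_j$-weight at most $\sum_{i\ge j}4Kt_i^{-2}\le8Kt_j^{-2}$.

Let $\mathcal P_0$ be the partition of $[K]$ into singletons. To obtain $\mathcal P_j$, first declare every part of $\mathcal P_{j-1}$ unused. Suppose some $o\in A_j$ lies in an unused part, and at least $t_j^2$ unused parts contain a class that is $j$-close to $o$. Merge exactly $t_j^2$ of these parts, including the part of $o$. Mark the result as used and call $o$ its *center*. Repeat as long as possible, and keep the unused parts as they are.

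At most $K/t_j^2$ merges occur. By induction, the parts of $\mathcal P_j$ have size at most $t_j^2t_{j-1}^4=t_j^4$.

For $i\ge j$, a merge turns a bound $\Delta$ on the $\rho_i$-diameters into $2\Delta+2t_i^{-2}$. So the parts of $\mathcal P_j$ have $\rho_i$-diameter at most $(2^{j+1}-2)t_i^{-2}$. In particular, their $\rho_j$-diameter is at most $1/t_j$.

Let $X_j$ be the set of classes of $A_j$ left in unused parts. Each of them is $j$-close to fewer than $t_j^4$ members of $X_j$. Positive semidefiniteness gives $P_j(a,b)\le\frac12(P_j(a,a)+P_j(b,b))$. Together with $P_j\mathbf 1=\mathbf 1$, it also gives the first inequality in

$$\frac{|X_j|^2}{K}\le\sum_{a,b\in X_j}P_j(a,b)\le8Kt_j^{-2}+t_j^4\operatorname{tr}P_j\le9Kt_j^{-2}.$$

Therefore $|X_j|\le3K/t_j$.

#### 4) Hiring for the parts

The parts of $\mathcal P_J$ have size at most $R$. Pack them greedily into at most $2q+1\le3q$ blocks of size at most $R$, and hire a classifier for each block. We have now hired at most $4q$ classifiers in total.

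For a class $a$, let $\psi_a$ be the function $\varphi_a$ of the classifier hired for its block. By (3),

$$\sum_a\mathcal E(\psi_a)\le9K. \tag{10}$$

By (1), it remains to show that $\sum_{a,k}M_j(a,k)\psi_a(k)\le17K/t_j$.

Fix $j$ and use the notation of step 2. Rows outside $A_j$ contribute at most $K/t$, and rows in $X_j$ contribute at most $3K/t$. Every other row $a$ lies in a part formed at stage $j$, with center $o(a)$. By (8), this row contributes at most

$$U\psi_a(a)\le U\psi_a(o(a))+\big(\sqrt{e_a}+\sqrt{e_{o(a)}}+1/t\big)\sqrt{\mathcal E(\psi_a)}. \tag{11}$$

The classes of a part $Q$ with center $o$ share one classifier, so $\sum_{a\in Q}\psi_a^2\le1$ pointwise. Thus $\sum_{a\in Q}U\psi_a(o)\le\sqrt{|Q|}$. There are at most $K/t^2$ such parts, so by Cauchy–Schwarz the first terms in (11) sum to at most $K/t$.

Each center serves at most $t^4$ classes. By (7), (10) and Cauchy–Schwarz, the second terms sum to at most

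$$3\sqrt K\,\Big(\frac{2\sqrt K}{t^3}+\frac{2\sqrt K}{t}+\frac{\sqrt K}{t}\Big)\le\frac{12K}{t}.$$

The four contributions total at most $17K/t$. ∎

### B. Proof of Theorem 3

#### 1) Lower bound

We recall the argument of [1]. Under uniform noise, $H(Y)\le m\log R$ and $H(Y|Z)=m(1-1/q)\log R$. Fano's inequality then gives

$$\frac{m\log R}{q}\ge(1-\epsilon)\log K-\log2.$$

The right side is at least $\frac14\log K$ when $K\ge4$. For $K<4$, use $m\ge1$.

#### 2) A random team

If $R<256$, the upper bound follows from Theorem 2. Otherwise let $J\ge1$ be maximal with $t_J^4\le R$, so that $R<t_J^8$. Put

$$p=\lceil36\log K/\log R\rceil .$$

A *team* is a set of at most $4q$ classifiers from one subpool. We claim that every subpool has a distribution on teams whose mean affinity matrix $b=\mathbb E B$ satisfies

$$\sum_a\|b(a,\cdot)\|_p\le20K. \tag{12}$$

Let $p'$ be the conjugate exponent. The left side of (12) is the maximum of $\sum_{a,k}w(a,k)b(a,k)$ over nonnegative matrices $w$ whose rows have $\ell_{p'}$ norm at most $1$. This set of matrices is compact and convex, and there are finitely many teams. By the minimax theorem, it suffices to find for each such $w$ one team with $\sum w(a,k)B(a,k)\le20K$.

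Put $\pi=w^{p'}$ entrywise. Then $\pi$ has row sums at most $1$, and $w=\pi\cdot\pi^{-1/p}$. We divide the entries into three kinds.

- Entries with $\pi\le K^{-2}$ have $w\le1/K$. They contribute at most $K$.
- Entries with $\pi>t_1^{-9}$ have $w\le2\pi$, since $p\ge36$. They contribute at most $2K$.
- Every other entry is assigned to the largest $j\le J$ with $\pi\le t_j^{-9}$. Let $M_j$ be the restriction of $\pi$ to the entries assigned to $j$.

For an entry assigned to $j<J$, we have $\pi^{-1/p}\le t_j^{18/p}\le\sqrt{t_j}$. For an entry assigned to $J$, we have $\pi^{-1/p}\le K^{2/p}\le R^{1/18}\le\sqrt{t_J}$. So the team given by Lemma 2 satisfies

$$\sum_{a,k}w(a,k)B(a,k)\le3K+17K\sum_{j\ge1}t_j^{-1/2}\le20K.$$

This proves (12).

#### 3) Combining teams

Take $p$ disjoint subpools and draw one team from each, independently. Let $b_1,\dots,b_p$ be the mean matrices. Let $B$ be the affinity matrix of the union of the teams, and put $d_a=\sum_kB(a,k)$. The inequalities of Jensen, Hölder and AM–GM give

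$$\mathbb E\,d_a^{1/p}\le\Big(\sum_k\prod_ib_i(a,k)\Big)^{1/p}\le\prod_i\|b_i(a,\cdot)\|_p^{1/p}\le\frac1p\sum_i\|b_i(a,\cdot)\|_p .$$

By (12), some outcome has $\sum_ad_a^{1/p}\le20K$. Hire these at most $4qp$ classifiers.

Call a class *good* if $d_a\le(40/\epsilon)^p$. At most $\epsilon K/2$ classes are not good. The pairs that contain a good class have total affinity at most $K(40/\epsilon)^p$.

Apply Lemma 1 repeatedly, with weights equal to the current affinities on these pairs and zero elsewhere. After

$$\big\lceil12q\big(p\log(40/\epsilon)+\log(4/\epsilon)\big)\big\rceil$$

further hires, their total is at most $\epsilon K/4$. By (2), the error probabilities of the good classes sum to at most $\epsilon K/2$. Thus $P_e\le\epsilon$, and we have used $O(qp\log(1/\epsilon))$ classifiers. ∎

### C. Proof of Theorem 5

Let $G$ be an $\ell$-regular bipartite multigraph between $K$ *types* and the $K$ classes. A set $S$ of classes *exposes* an edge if the class of the edge lies in $S$ and its type has another edge into $S$. Suppose that every set of size $R$ exposes at most $D$ edges. We first show that any designer with budget $m$ and $P_e\le1/4$ satisfies

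$$K+(m+2q)D>e^{-7}K\ell/4. \tag{13}$$

#### 1) Reduction to finding a hidden matching

Choose a perfect matching $\mathcal M$ of $G$ uniformly at random, treating parallel edges as distinct. It gives each class a type. On class $k$, a classifier with label set $S$ outputs $k$ if $k\in S$. Otherwise it outputs the smallest class of $S$ adjacent to the type of $k$, or $\min S$ if there is none. These outputs are deterministic, so they define a valid pool.

If a type has at most one edge into $S$, the output on that type does not depend on $\mathcal M$. The outputs on all other types are determined by which exposed edges belong to $\mathcal M$.

Reveal the type of every sample to the designer. These types are uniform and independent of $\mathcal M$. Fix the types of the unlabeled samples and all coins. The designer is now a deterministic procedure that asks at most $mD$ questions of the form "is $e\in\mathcal M$?" and then assigns a class to each type.

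Let it also ask about every edge joining a type to its assigned class. An edge with a parallel copy is exposed by every set containing its class, so there are at most $2qD$ such edges. The total number of questions is therefore at most $Q=\lfloor K+(m+2q)D\rfloor$. We may assume that no question is repeated.

#### 2) Counting

Put $u=\lceil K/4\rceil$. If at least $u$ types are assigned correctly, there are at least $u$ positive answers. The positions of the first $u$ positive answers determine the corresponding edges. Hence $\mathcal M$ contains one of at most $\binom Qu$ fixed sets of $u$ edges. Each such set lies in at most $\ell^{K-u}$ perfect matchings.

The Egorychev–Falikman theorem [18] says that a doubly stochastic $K\times K$ matrix has permanent at least $K!/K^K$. So $G$ has at least $(\ell/e)^K$ perfect matchings. The probability of at least $u$ correct assignments is therefore at most

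$$\binom Qu e^K\ell^{-u}\le\Big(\frac{e^5Q}{u\ell}\Big)^u .$$

If (13) fails, this is at most $e^{-2}$. Then $P_e\ge\frac34(1-e^{-2})>\frac12$ for some $\mathcal M$. This proves (13).

#### 3) Choosing the graph

For the first bound we may assume that $q$ is large, since $m\ge1$. Let $\ell=\lceil\sqrt{q\log(eq)}\rceil$, and let $G$ be the union of $\ell$ independent uniform perfect matchings.

Fix $S$ and reveal its $R\ell$ edges one at a time. Each reaches an already reached type with conditional probability at most $R\ell/(K-R)\le2\ell/q$. The number $X$ of such repeats therefore satisfies $\mathbb Ee^X<\exp(4R\ell^2/q)$. Hence

$$\mathbb P\big(X\ge5R\ell^2/q\big)<e^{-R\ell^2/q}\le(eq)^{-R}\le\binom KR^{-1}.$$

The set $S$ exposes at most $2X$ edges. By the union bound, some $G$ admits $D=10R\ell^2/q$. Now (13) gives

$$m\ge\Big(\frac{e^{-7}\ell}{4}-1\Big)\frac{q^2}{10\ell^2}-2q=\Omega\Big(\frac{q^{3/2}}{\sqrt{\log q}}\Big).$$

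For the second bound, take a set of $\ell=\Omega(\sqrt K)$ integers in $[1,K/2]$ whose nonzero differences are all distinct [19]. Join type $j$ to class $j+d \pmod K$ for each $d$ in this set. Any two classes share at most one type, so we may take $D=R^2$. There are no parallel edges, so the term $2q$ in (13) can be dropped. This gives $m=\Omega(K^{3/2}/R^2)$ for large $K$, and $m\ge1$ covers the remaining cases. ∎

### D. Distinct Label Sets

Suppose the pool has only one classifier per label set, as in [1]. The lower bounds are unaffected. We check that Theorem 3 holds for every $R$, and that Theorems 4 and 6 hold for $R\ge256$.

When $\gamma=1$, each set chosen in Theorem 2 contains a pair of positive affinity. No earlier label set contains that pair, so no label set is repeated. This gives Theorem 3 for $R<256$. If $R>K/2$, the covering design of Theorem 1 needs only $O(1)$ distinct sets.

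If $256\le R\le K/2$, color the label sets independently and uniformly with $K^2$ colors. Each set of size $s$ lies in $\binom{K-s}{R-s}\ge K^4$ label sets. The probability that some set of size $s$ misses some color is at most $2^KK^2e^{-K^2}<1$. So there is a coloring in which every color supplies a classifier for every set of size at most $s$.

Our upper-bound proofs use only that a hired label set contains the requested set. Run them with $s$ in place of $R$, using disjoint groups of colors for the subpools of Theorem 3 and a new color for each hire outside them. If more than $K^2$ colors would be needed, use the covering design instead. Only the constants change.
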